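# Exact Interaction Recovery by Sparse Shrunk Additive Models without an Irrepresentable Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse shrunk additive models (SSAM) search for nonlinear feature interactions by placing one $\ell_1$ penalty on kernel coefficients. Whether they find the true interactions was left open when they were introduced. For the Lasso and its nonparametric relatives, the corresponding guarantees require an irrepresentable condition, which limits the dependence between relevant and irrelevant features. We prove that SSAM needs no such condition when the regression function is a typical rough function. We consider periodic features, a Matérn kernel, and any fixed family of possibly overlapping interactions of order $k$. For almost every regression function under a Matérn-type Gaussian measure, SSAM selects exactly the true interactions under every sufficiently smooth positive design density, however strong the dependence. With $n$ features, $O(\log n)$ samples suffice, and no thresholding, reweighting or heredity assumption is used. We also show that recovery can fail for a smooth regression function, for a Baire-generic continuous one, and for a nonsmooth design with arbitrarily weak dependence.

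## 1. Introduction

Sparse additive models extend feature selection from linear to nonlinear regression (Lin & Zhang, 2006; Ravikumar et al., 2009). Liu et al. (2020) proposed SSAM in order to select interactions as well, without prior structural information. Their estimator attaches a kernel to each $k$-subset of features and each sample, and runs the Lasso on this dictionary. They bounded its prediction error, allowing components outside the reproducing kernel Hilbert space (RKHS). They left sparsity recovery for future work, and suggested that it might hold for fixed designs under further conditions.

Existing theory suggests that those conditions must be severe. The Lasso is selection consistent essentially only under the irrepresentable condition (Zhao & Yu, 2006; Zou, 2006). Bach (2008) obtained a similar conclusion for multiple kernel learning with components in the RKHS. Shrinkage leaves part of the signal in the residual, and an irrelevant feature correlated with that part enters the model. SSAM appears especially exposed, since a false interaction may share $k-1$ features with a true one.

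We show that this obstruction disappears for typical components of finite smoothness. To fit such a component, the estimator places kernels throughout the domain, and the residual oscillates on a fine scale. A false interaction omits at least one feature of each true interaction, so it sees the residual only after averaging along that feature. We prove that these averages cancel to a level far below the penalty.

The cancellation does not follow from roughness alone. It is also needed on every line parallel to a coordinate axis, although for $k\ge2$ a single line contributes almost nothing to the risk. Our contributions are as follows.

- We prove exact recovery for the unmodified SSAM program, for every interaction order and with exponentially many irrelevant features. One set of regression functions of full measure works simultaneously for all smooth designs.
- We control the dual certificate of an $\ell_1$ problem on individual lines. The argument combines symmetry and Gaussian concentration with a lower bound on the local mass of the solution.
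- We show that the roughness of the target, its typicality in measure, and the smoothness of the design cannot simply be dropped.

## 2. Sparse Shrunk Additive Models

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Unmarked integrals over tori use the uniform probability measure, and $H^\sigma$ denotes the $L^2$ Sobolev space. The sample $\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from a distribution $\rho$ on $\mathbb T^n\times[-Y,Y]$, with regression function $f_\rho(x)=\mathbb E[y\mid x]$. For a set $S$ of features, $x_S$ is the corresponding subvector.

### 2.1. The estimator

Fix an order $k\ge1$ and an even integer $\tau\ge k+1$. Define

$$\Lambda=(1-\Delta)^{\tau/2},\qquad K(u)=\sum_{\omega\in\mathbb Z^k}(1+|\omega|^2)^{-\tau/2}e^{\mathrm i\omega\cdot u}.$$

The function $K$ is the periodized Matérn kernel of order $(\tau-k)/2$. It is even, positive definite and Lipschitz, and $K*\Lambda g=g$. With $S$ ranging over all $d=\binom nk$ subsets of size $k$, SSAM solves

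$$\min_{\alpha\in\mathbb R^{md}}\ \frac1{2m}\sum_{i=1}^m\Big(y_i-\sum_S\sum_{i'=1}^m\alpha^S_{i'}K(x_{i,S}-x_{i',S})\Big)^2+\lambda\|\alpha\|_1. \tag{1}$$

Up to a rescaling of $\lambda$, this is program (5) of Liu et al. (2020).

**Definition 1.** SSAM *recovers* a family $J$ of $k$-subsets if every minimizer $\hat\alpha$ of (1) satisfies $\{S:\hat\alpha^S\ne0\}=J$.

### 2.2. Comparisons with the related methods

Table 1 lists selection guarantees for estimators that solve a single convex program.

*Table 1. Conditions used for exact selection.*

| Method | Components | Condition on the design |
|---|---|---|
| Lasso (Zhao & Yu, 2006) | linear | irrepresentable |
| Multiple kernel learning (Bach, 2008) | in the RKHS | irrepresentable |
| SpAM (Ravikumar et al., 2009) | smooth, univariate | incoherence |
| VANISH (Radchenko & James, 2010) | pairs, with heredity | irrepresentable type |
| SSAM (Theorem 1) | typical rough, any order $k$ | smooth positive density |

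Other estimators avoid irrepresentability by changing the procedure. Examples are adaptive reweighting (Zou, 2006; Bach, 2008; Huang et al., 2010), comparison of feature subsets (Wahl, 2014), and active choice of inputs (Tyagi et al., 2016). Our result concerns the plain $\ell_1$ estimator on random inputs.

Random signs were used to improve Lasso guarantees by Candès & Plan (2009), under an incoherence condition. Here the randomness acts within each component, and no incoherence is required. Perturbing a fixed instance at random is the viewpoint of smoothed analysis (Spielman & Teng, 2004).

## 3. Theoretical Analysis

Fix a nonempty finite family $J$ of $k$-subsets, which may overlap arbitrarily. Let $I=\bigcup_{S\in J}S$ be the set of relevant features. Let $V\subset L^2(\mathbb T^I)$ be the closed subspace of sums $\sum_{S\in J}f_S(x_S)$.

**Assumption 1.** *Let $\beta>0$ and $\gamma=\beta+k/2$, with $k\gamma\le\tau$. The regression function is*

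$$f_\rho(x)=\sum_{S\in J}\big(f_S^0+Z_S\big)(x_S).$$

*Here the $f^0_S\in H^\gamma(\mathbb T^S)$ are arbitrary fixed functions. The $Z_S$ are independent, centered, stationary real Gaussian fields with $\mathbb E|\hat Z_S(\omega)|^2\asymp(1+|\omega|)^{-2\gamma}$.*

Periodic Matérn fields of smoothness $\beta$ satisfy this assumption, with any length scale and any positive amplitude. Their paths are continuous. The function $f_\rho$ is drawn once and then held fixed. The condition on $\tau$ requires only an upper bound on $\beta$.

**Assumption 2** (with parameters $b,M$). *The density $p$ of $x_I$ is at least $1/M$. For every $k$-subset $T$, the vector $x_{I\cup T}$ has a density $p^T$ with $\|p^T\|_{C^b}\le M$.*

The constant $M$ may be arbitrarily large, so the dependence need not be weak.

**Theorem 1.** *There is an integer $b$, depending only on $k,|I|,\tau,\beta$, such that almost every $f_\rho$ in Assumption 1 has the following property. For all $M$ and $Y$ there are $\lambda_0,c,C>0$ such that, for all $0<\lambda\le\lambda_0$, all $m,n$, and every $\rho$ with regression function $f_\rho$ that satisfies Assumption 2,*

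$$\mathbb P(\text{SSAM recovers }J)\ \ge\ 1-C\,(n/\lambda^2)^k\exp\big(-c\,m\,\lambda^{\max\{6,2k\}}\big).$$

For any fixed $\lambda\le\lambda_0$, confidence $1-\delta$ is therefore reached with $m=O(\log(n/\delta))$ samples. Knowledge of $\lambda_0$ is not needed. If $0<\theta<1/\max\{6,2k\}$, then $\lambda=m^{-\theta}$ gives selection consistency whenever $\log n=o(m^{1-\theta\max\{6,2k\}})$. The exceptional null set does not depend on the design, which may thus be chosen adversarially after $f_\rho$ is known.

The next result explains the form of the hypotheses. We say that SSAM *fails at $\lambda$* if, for this fixed $\lambda$, its probability of recovering $J$ tends to zero as $m\to\infty$.

**Theorem 2.** *For every $k$ and $\tau$ there are a family $J$ and a positive $C^\infty$ design density, with one irrelevant feature, such that:*

*(1) For some trigonometric polynomial $f_\rho\in V$ whose interactions are exactly $J$, SSAM fails at every sufficiently small $\lambda$.*

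*(2) For all $f_\rho$ in a comeagre subset of $V\cap C(\mathbb T^I)$, SSAM fails along a sequence $\lambda\to0$.*

*Moreover, for any $J$:*

*(3) For almost every $f_\rho$ in Assumption 1 and every $\delta>0$, there is a continuous design density, uniformly within $\delta$ of $1$, under which SSAM fails at every sufficiently small $\lambda$.*

By part (1), Theorem 1 covers designs on which the classical obstruction is present. On such a design, an arbitrarily small random perturbation of the target turns inconsistency into consistency. A generic continuous function has no Hölder regularity, so part (2) shows that roughness alone is insufficient. Part (3) shows that weak dependence cannot replace smooth dependence.

## 4. Proofs

We use the primal-dual witness method (Wainwright, 2009) and dual certificates for total variation problems (Duval & Peyré, 2015). We bound a derivative of a convex value function through concentration of its increments. This device is familiar in statistical mechanics, and a related use for the Lasso appears in Miolane & Montanari (2021). The estimates particular to our problem are Lemmas 1–4.

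Constants $c,C$ may depend on $k,J,\tau,\beta,M$ and the spectra of the $Z_S$. From Section 4.4 on they may also depend on $Y$. Throughout, $\lambda$ is small and $b$ is large.

### 4.1. The population problem and a decomposition

Let $\Pi_S$ integrate out the variables outside $S$, and let $\Pi_V$ be the orthogonal projection onto $V$. Let $\mathcal P_M$ be the set of densities $p$ on $\mathbb T^I$ with $p\ge1/M$ and $\|p\|_{C^b}\le M$. For $p\in\mathcal P_M$, write $\langle f,g\rangle_p=\int fgp$.

For a family $a=(a_S)_{S\in J}$ of signed measures on the tori $\mathbb T^S$, put $\mathcal Ka=\sum_SK*a_S$ and $\|a\|=\sum_S|a_S|(\mathbb T^S)$. For $f\in V$, define

$$\Phi(f)=\min_a\Big\{\frac1{2\lambda}\|f-\mathcal Ka\|_p^2+\|a\|\Big\}. \tag{2}$$

The minimum is attained by weak* compactness. The certificates of $r\in V$ and the dual feasible set are

$$\eta_S[r]=K*\Pi_S(pr),\qquad \mathcal D=\{r\in V:\|\eta_S[r]\|_\infty\le1\text{ for all }S\in J\}.$$

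Let $a$ minimize (2), and put $r(f)=(f-\mathcal Ka)/\lambda$. The optimality conditions say that $r(f)\in\mathcal D$ and that $\eta_S[r(f)]$ equals the sign of $a_S$ at $|a_S|$-almost every point.

Define the duality gap $G(r)=\Phi(f)-\langle r,f\rangle_p+\frac\lambda2\|r\|_p^2$. Substituting $f=\lambda r(f)+\mathcal Ka$ gives, for every $r\in\mathcal D$,

$$G(r)=\frac\lambda2\|r-r(f)\|_p^2+\sum_{S\in J}\int\big|\eta_S[r]-\eta_S[r(f)]\big|\,d|a_S|. \tag{3}$$

Hence $\Phi(f)=\max_{r\in\mathcal D}\{\langle r,f\rangle_p-\frac\lambda2\|r\|_p^2\}$, and $r(f)$ is the projection of $f/\lambda$ onto $\mathcal D$. It follows that $\Phi$ is convex and differentiable with gradient $r(f)$, that $r(-f)=-r(f)$, and that $\lambda\|r(f)\|_p\le\|f\|_p$.

A *line measure* on $\mathbb T^S$ is a signed measure $\pi$ such that $|\pi|$ is dominated by the uniform probability measure on a circle parallel to a coordinate axis. Fix $S\in J$, such a measure $\pi$, and $t>0$. Put $\psi=K*\pi$ and

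$$W(f)=\frac{\Phi(f+t\psi)-\Phi(f)}t,\qquad D_{S'}=\eta_{S'}[r(f+t\psi)-r(f)]\quad(S'\in J).$$

Note that $\langle r,\psi\rangle_p=\int\eta_S[r]\,d\pi$, so $|W|\le1$. Write $Z=\sum_{S'\in J}Z_{S'}$.

**Proposition 1.** *For every $f\in V$ and $r\in\mathcal D$,*

$$\int\eta_S[r]\,d\pi\le E_1+E_2+E_3, \tag{4}$$

*where $E_1=W(f)-\mathbb EW(Z)$, $E_2=\mathbb EW(Z)$ and $E_3=G(r)/t$. For every $S'\in J$,*

$$\|D_{S'}\|_\infty\le2,\qquad\|\Lambda D_{S'}\|_2^2\le Ct/\lambda,\qquad\int|D_{S'}|\,d|a_{S'}|\le2t. \tag{5}$$

*Finally, $E_2\le\mathbb E\int|D_S|\,d|\pi|$, where $D_S$ is evaluated at $f=Z$.*

*Proof.* Testing the dual formula for $\Phi(f+t\psi)$ with $r$ gives

$$\Phi(f+t\psi)\ge\Phi(f)-G(r)+t\langle r,\psi\rangle_p,$$

which is (4). Equality holds for $r=r(f+t\psi)$, so this $r$ has $G(r)\le2t$. Now (5) follows from (3) and the identity $\Lambda\eta_{S'}[r]=\Pi_{S'}(pr)$.

The equality case also gives $W(f)\le\langle r(f),\psi\rangle_p+\int D_S\,d\pi$. At $f=Z$ the first term has mean zero, because $r(\cdot)$ is odd and $Z$ is symmetric. □

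The term $E_1$ is a Gaussian fluctuation. The term $E_2$ measures the response of the certificate to a perturbation along the line. The term $E_3$ will absorb the sample error.

We choose the scales

$$h=\lambda^{1/(\tau+\beta)},\qquad\varepsilon=h^{1/(8k(\tau+1))},\qquad t=\varepsilon^{4\tau+2}h^{\beta+k-1-\tau}. \tag{6}$$

The condition $\tau\ge k\gamma$ implies $\tau-\beta-k+1\ge\frac12$. Consequently

$$\lambda\le h\le\varepsilon^3,\qquad t\ge\varepsilon^{-2},\qquad t/\lambda=\varepsilon^{4\tau+2}h^{k-1-2\tau}.$$

Also put $N=\lceil\varepsilon/h\rceil$ and $\ell=2\pi/N\asymp h/\varepsilon$.

### 4.2. Cancellation along lines

We first show that the solution has substantial mass in a typical small cube.

**Lemma 1.** *Let $f=Z$, and let $Q\subset\mathbb T^S$ be a cube of side $\ell$. Outside an event of probability at most $C\varepsilon$, every minimizer of (2) satisfies $|a_S|(Q)\ge\varepsilon\ell^{k+\beta-\tau}$.*

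*Proof.* Fix an integer $L\ge k+\beta+1$. Take a nonzero $g_0\in C_c^\infty(-\frac12,\frac12)$ with $|g_0|\le1$ whose moments of order less than $L$ vanish. Let $\bar x$ be the center of $Q$, and set

$$g(x)=\prod_{j\in S}g_0\big((x_j-\bar x_j)/\ell\big).$$

Since $\Lambda$ is a differential operator, $\Lambda g$ is supported in $Q$. It has the same vanishing moments in each variable of $S$.

Write $r_0=r(Z)$, $\bar p=\Pi_Sp$ and $u=\Lambda g/\bar p$. Dual feasibility gives

$$|\langle r_0,u\rangle_p|=\Big|\int\eta_S[r_0]\,\Lambda u\Big|\le\|\Lambda u\|_1\le C\ell^{k-2\tau}.$$

On the other hand, $\langle r_0,u\rangle_p=\int r_0\Lambda g+\int r_0w$, where $w=(p/\bar p-1)\Lambda g$.

We have $\Pi_Sw=0$. Every other $S'\in J$ omits a variable of $S$, and Taylor expansion of $p/\bar p$ in that variable gives $\|\Pi_{S'}w\|_\infty\le C\ell^{L-\tau}$. Hence $\|\Pi_Vw\|_2\le C\ell^{L-\tau}$ and

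$$\lambda\Big|\int r_0w\Big|\le C\|Z\|_2\,\ell^{L-\tau}.$$

The function $\Lambda g$ is orthogonal to every function of $x_{S'}$ with $S'\ne S$. Thus $\lambda\int r_0\Lambda g=X-\int g\,da_S$, where $X=\int Z_S\Lambda g$. Combining these estimates,

$$\Big|X-\int g\,da_S\Big|\le C\ell^{k+\beta-\tau}\big((h/\ell)^{\tau+\beta}+\ell\|Z\|_2\big). \tag{7}$$

The right side is at most $C\varepsilon\ell^{k+\beta-\tau}$ when $\|Z\|_2\le1/\varepsilon$. By Markov's inequality, this fails with probability at most $C\varepsilon$.

The variable $X$ is Gaussian with standard deviation at least $c\|g\|_{H^{\tau-\gamma}}$. Scaling gives $\|g\|_{H^\tau}\ge c\ell^{k/2-\tau}$ and $\|g\|_{H^{2\tau}}\le C\ell^{k/2-2\tau}$. By interpolation,

$$\|g\|_{H^{\tau-\gamma}}\ge c\ell^{k/2-\tau+\gamma}=c\ell^{k+\beta-\tau}.$$

So, for any constant $C'$, the event $|X|\le C'\varepsilon\ell^{k+\beta-\tau}$ has probability $O(\varepsilon)$. The lemma follows from (7) and $|a_S|(Q)\ge|\int g\,da_S|$. □

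By (5), the certificate can hardly move where the solution has mass. This bounds the response term.

**Lemma 2.** $E_2\le C\varepsilon$.

*Proof.* Cover the circle carrying $\pi$ by disjoint half-open cubes $Q_1,\dots,Q_N$ of side $\ell$. With $D=D_S$,

$$\int|D|\,d|\pi|\le\frac1N\sum_i\sup_{Q_i}|D|.$$

The cubes on which the exceptional event of Lemma 1 occurs contribute at most $C\varepsilon$ in expectation. On each remaining cube,

$$\sup_{Q_i}|D|\le\operatorname{osc}_{Q_i}D+\frac1{\varepsilon\ell^{k+\beta-\tau}}\int_{Q_i}|D|\,d|a_S|.$$

By (5) and (6), the last terms contribute at most

$$Ct\,\ell^{\tau-\beta-k+1}/\varepsilon\le C\varepsilon^{4\tau+2}\varepsilon^{-\tau-1}\le C\varepsilon.$$

It remains to bound the average oscillation. Put $\ell'=\ell/\varepsilon$, and choose $\chi\in C_c^\infty(\mathbb R^k)$ equal to one on the unit ball. Split $D=D'+D''$, where $D'$ is obtained from $D$ by the Fourier multiplier $\chi(\ell'\omega)$.

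Since $\|D\|_\infty\le2$, we have $\|\nabla D'\|_\infty\le C/\ell'$. Hence $\operatorname{osc}_{Q_i}D'\le C\varepsilon$.

The function $D''$ contains only frequencies above $1/\ell'$, so $\|\nabla^jD''\|_2\le C\ell'^{\,\tau-j}\|\Lambda D\|_2$ for $0\le j\le k$. Apply the rescaled embedding $H^k\subset L^\infty$ on each cube and sum. This gives

$$\frac1N\sum_i\sup_{Q_i}|D''|^2\le C\ell^{1-k}\sum_{j=0}^k\ell^{2j}\|\nabla^jD''\|_2^2\le C\ell^{1-k}\ell'^{\,2\tau}\frac t\lambda\le C\varepsilon^2.$$

The Cauchy–Schwarz inequality completes the proof. □

**Lemma 3.** $\mathbb P\big(W(Z)-\mathbb EW(Z)>\varepsilon\big)\le\exp(-c/\varepsilon^2)$.

*Proof.* The Cameron–Martin space of $(Z_{S'})_{S'\in J}$ is $\bigoplus_{S'}H^\gamma(\mathbb T^{S'})$, with an equivalent norm. At any $f\in V$, the derivative of $W$ in the direction $\sum_{S'}u_{S'}$ is

$$\frac1t\sum_{S'}\int u_{S'}\Lambda D_{S'}.$$

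Its absolute value is at most $Ct^{-1}\sum_{S'}\|u_{S'}\|_{H^\gamma}\|D_{S'}\|_{H^{\tau-\gamma}}$. Interpolating between the first two bounds in (5), and using $\gamma/\tau\le1/k$, we get

$$\frac{\|D_{S'}\|_{H^{\tau-\gamma}}}t\le\frac Ct\Big(\frac t\lambda\Big)^{\frac12(1-\gamma/\tau)}\le C\varepsilon^{-4\tau-2}h^{\frac12-\frac{(k-1)\gamma}{2\tau}}\le C\varepsilon^{-4\tau-2}h^{\frac1{2k}}=C\varepsilon^2.$$

Thus $W$ is $C\varepsilon^2$-Lipschitz along the Cameron–Martin space. A function that is $L$-Lipschitz along this space exceeds its mean by more than $u$ with probability at most $e^{-u^2/2L^2}$ (Bogachev, 1998, Section 4.5). Take $u=\varepsilon$. □

We now make these bounds uniform. Define the largest line average of the certificates by

$$\Theta(r)=\max_{S\in J,\ j\in S,\ \nu\in\mathbb Z,\ |\nu|\le1/\varepsilon}\Big\|\int\eta_S[r](x_S)\,e^{-\mathrm i\nu x_j}dx_j\Big\|_\infty.$$

For each $\lambda\in\{1/2,1/3,\dots\}$, fix a minimal $\lambda^2$-net $\mathcal N_\lambda\subset\mathcal P_M$ in the supremum norm. The entropy bound of Kolmogorov & Tikhomirov (1959) gives $\log|\mathcal N_\lambda|\le C\lambda^{-2|I|/b}$. For large $b$ this is at most $C/\varepsilon$.

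**Proposition 2.** *Almost every $f=f_\rho$ has the following property. For every integer $M$, all sufficiently small $\lambda\in\{1/2,1/3,\dots\}$, all $p\in\mathcal N_\lambda$ and all $r\in\mathcal D$,*

$$\Theta(r)\le C\varepsilon+2G(r)/t+C\lambda^2\|r\|_2.$$

*Proof.* Consider the line measures with densities $\pm\cos\nu x_j$ and $\pm\sin\nu x_j$, where $|\nu|\le1/\varepsilon$ and the other coordinates lie in a grid of mesh $\lambda^2$. Their number is polynomial in $1/\lambda$.

By Lemmas 2 and 3, the bound $W(Z)\le C\varepsilon$ holds for all these measures and all $p\in\mathcal N_\lambda$, except with probability $C\lambda^{-C}\exp(C/\varepsilon-c/\varepsilon^2)$. Since $\varepsilon$ is a fixed positive power of $\lambda$, these probabilities are summable. The Borel–Cantelli lemma shows that almost surely the bound holds for all small $\lambda$ in the sequence.

By the Cameron–Martin theorem, $f_\rho$ and $Z$ have equivalent laws, so the same is true of $W(f_\rho)$. Now apply (4). To pass from the grid to all lines, use that $\eta_S[r]$ is $C\|r\|_2$-Lipschitz. □

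### 4.3. From line averages to false interactions

**Lemma 4.** *Let $p\in\mathcal P_M$, let $T\notin J$ be a $k$-subset, and let $w$ be a function on $\mathbb T^{I\cup T}$ with $\|w\|_{C^b}\le M$. Then every $r\in V$ satisfies*

$$\|K*\Pi_T(wr)\|_\infty\le C\varepsilon^{-1/2}\Theta(r)+C\lambda^2\|r\|_2.$$

*Proof.* We identify a function with the operator of multiplication by it. The operator $A=\Pi_Vp\Pi_V$ on $V$ has spectrum in $[1/M,M]$. Put $\eta=\Lambda^{-1}Ar$. Then $\Pi_S\eta=\eta_S[r]$ for $S\in J$, and

$$K*\Pi_T(wr)=\Lambda^{-1}\big(\Pi_TwA^{-1}\Pi_V\big)\Lambda\eta.$$

*Step 1: banded approximation.* We approximate the inverse by a polynomial, as in Demko et al. (1984). Let $R$ be a large integer. By Jackson's theorem, there are real trigonometric polynomials $p',w'$, of degree at most $R$ in each variable, uniformly within $CR^{-b}$ of $p,w$. Set

$$B=\Pi_Tw'\,\frac1{2M}\sum_{i=0}^{R-1}\Big(\Pi_V-\frac{\Pi_Vp'\Pi_V}{2M}\Big)^i\Pi_V.$$

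The Neumann series converges geometrically. So, in operator norm on $L^2$,

$$\|B\|\le C,\qquad\|B-\Pi_TwA^{-1}\Pi_V\|\le CR^{-b}.$$

Since $K$ is bounded, replacing $\Pi_TwA^{-1}\Pi_V$ by $B$ costs at most $CR^{-b}\|r\|_2$ in the supremum norm.

*Step 2: structure of $B$.* Write $\varphi_\omega(x)=e^{\mathrm i\omega\cdot x}$. For $\omega\in\mathbb Z^I$,

$$B\varphi_\omega=\sum_{\nu\in\mathbb Z^{I\cup T},\ |\nu|_\infty\le R^2}B_\nu(\omega)\varphi_{\omega+\nu},\qquad|B_\nu(\omega)|\le C.$$

The multiplications in $B$ shift each frequency coordinate by at most $R^2$ in total. The projections only test which coordinates are zero. Hence $B_\nu(\omega)$ depends on $\omega$ only through its *type*, which consists of the set $U=\{j:|\omega_j|>R^2\}$ and the values $\omega_j$ for $j\notin U$.

If $B_\nu(\omega)\ne0$, then $U\subset T$ and $U\subset S$ for some $S\in J$. As $T\notin J$, this forces $|U|\le k-1$.

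Call a set $F\subset\mathbb Z^I$ a *flat* if it leaves at most $k-1$ coordinates free and fixes the others at values in $[-R^2,R^2]$. Let $P_F$ be the Fourier projection onto $F$. Expanding the product $\prod_{j\in U}(1-\mathbf 1_{|\omega_j|\le R^2})$ writes the indicator of each contributing type as a signed sum of at most $CR^{2k}$ indicators of flats. Therefore $B$ is a linear combination, with bounded coefficients, of at most $CR^{4|I|+4k}$ operators $\varphi_\nu P_F$.

*Step 3: bounding each term.* Assume $R^2\le1/\varepsilon$. The projections that fix one frequency coordinate commute and are contractions on $L^\infty$. A flat fixes some coordinate of each $S\in J$, so $\|P_F\Pi_S\eta\|_\infty\le\Theta(r)$. The identity $\Pi_V=1-\prod_{S\in J}(1-\Pi_S)$ then gives $\|P_F\eta\|_\infty\le C\Theta(r)$.

Next, $\varphi_\nu\Lambda=(\Lambda+L_\nu)\varphi_\nu$, where $L_\nu$ is a differential operator of order at most $\tau-1$ with constant coefficients of size $O(R^{2\tau})$. Derivatives of $\Lambda^{-1}$ of order less than $\tau$ have integrable kernels, because their dyadic pieces at frequency $2^j$ have $L^1$ norm $O(2^{-j})$. Hence

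$$\|\Lambda^{-1}\varphi_\nu\Lambda P_F\eta\|_\infty\le CR^{2\tau}\Theta(r).$$

With $C_0=4|I|+4k+2\tau$, we have proved the bound $CR^{C_0}\Theta(r)+CR^{-b}\|r\|_2$. Take $R=\lfloor\varepsilon^{-1/(2C_0)}\rfloor$, and take $b$ so large that $R^{-b}\le C\lambda^2$. □

### 4.4. The sample error and the proof of Theorem 1

Let $\tilde\alpha$ minimize (1) under the restriction $\alpha^T=0$ for all $T\notin J$. Define

$$\tilde a_S=\sum_i\tilde\alpha_i^S\delta_{x_{i,S}},\qquad\tilde f=\mathcal K\tilde a,\qquad e=f_\rho-\tilde f,$$

and, for every $k$-subset $T$,

$$q_T(u)=\frac1m\sum_{i=1}^m\big(y_i-\tilde f(x_i)\big)K(x_{i,T}-u).$$

**Lemma 5.** *Let $f_\rho\in V$ be continuous, let $p\in\mathcal P_M$, and let $0<\upsilon\le\lambda^2$. Except with probability*

$$Cn^ke^{-cm\lambda^2\upsilon^2}+C\upsilon^{-k}e^{-cm\upsilon^k},$$

*the following statements hold for every restricted minimizer.*

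*(i) $\|q_T-K*\Pi_T(p^Te)\|_\infty\le C\upsilon$ for all $T$, and $\|e\|_2\le C$.*

*(ii) Suppose that $|\lambda'-\lambda|\le\upsilon$, $p'\in\mathcal P_M$ and $\|p'-p\|_\infty\le\upsilon$. For a suitable constant $C_1$, the function $r=e/(\lambda'+C_1\upsilon)$ is dual feasible for problem (2) with data $(f_\rho,\lambda',p')$, and $G(r)\le C\upsilon/\lambda^2$.*

*Proof.* Comparison with $\alpha=0$ shows that $\|\tilde a\|\le\|\tilde\alpha\|_1\le Y^2/(2\lambda)$ and that the mean squared residual is at most $Y^2$. In particular, each $q_T$ is $C$-Lipschitz.

Let $\mathcal H$ be the RKHS of $K$. The random elements

$$yK(x_T-\cdot)\in\mathcal H,\qquad K(x_S-\cdot)\otimes K(x_T-\cdot)\in\mathcal H\otimes\mathcal H\quad(S\in J)$$

are bounded. By Hoeffding's inequality in Hilbert space (Pinelis, 1994), each empirical mean is within $\lambda\upsilon$ of its expectation, except with probability $2e^{-cm\lambda^2\upsilon^2}$. Point evaluations are bounded, so the difference in (i) is at most $C\lambda\upsilon(1+\|\tilde a\|)\le C\upsilon$.

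Since $p\ge1/M$, a union bound over grid cells shows that the points $x_{i,S}$ are $\upsilon$-dense in $\mathbb T^S$ for all $S\in J$, except with probability $C\upsilon^{-k}e^{-cm\upsilon^k}$. The optimality conditions give $|q_S(x_{i,S})|\le\lambda$ and $\sum_S\int q_S\,d\tilde a_S=\lambda\|\tilde\alpha\|_1$. Therefore

$$\max_{S\in J}\|\eta_S[e]\|_\infty\le\lambda+C\upsilon,\qquad\langle e,\tilde f\rangle_p\ge\lambda\|\tilde a\|-C\upsilon/\lambda. \tag{8}$$

The second inequality yields $\|\tilde f\|_p^2\le Y\|\tilde f\|_p+C\lambda$. So $\|\tilde f\|_2$ and $\|e\|_2$ are bounded, which completes (i).

It follows that (8) remains true for $(\lambda',p')$, with larger constants. This gives the feasibility of $r$. Bounding $\Phi(f_\rho)$ by the objective at $\tilde a$, we obtain

$$G(r)\le\frac{\lambda'}2\Big\|r-\frac e{\lambda'}\Big\|_{p'}^2+\|\tilde a\|-\langle r,\tilde f\rangle_{p'}\le C\frac{\upsilon^2}{\lambda^3}+C\frac\upsilon{\lambda^2}\le C\frac\upsilon{\lambda^2}.\qquad\square$$

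*Proof of Theorem 1.* We may assume that $M$ is an integer. Almost every $f_\rho$ is continuous, satisfies Proposition 2, and has, for each $S\in J$, a nonzero Fourier coefficient at a frequency with support exactly $S$. Fix such a function.

Apply Lemma 5 with $\upsilon=\lambda^2$. Its exceptional probability is within the bound of the theorem. Put $\lambda'=1/\lceil1/\lambda\rceil$, and choose $p'\in\mathcal N_{\lambda'}$ within $\lambda'^2$ of $p$. Let $\varepsilon$ and $t$ correspond to $\lambda'$.

The resulting $r$ has $G(r)\le C$ and $\|r\|_2\le C/\lambda$. Since $t\ge\varepsilon^{-2}$ and $\lambda\le C\varepsilon$, Proposition 2 gives $\Theta(r)\le C\varepsilon$. Apply Lemma 4 with density $p'$ and $w=p^T$, and use Lemma 5(i). For small $\lambda$, we obtain

$$\max_{T\notin J}\|q_T\|_\infty\le C\lambda\sqrt\varepsilon+C\lambda^2<\lambda.$$

Thus $\tilde\alpha$ satisfies the optimality conditions of the unrestricted program (1). The loss is strictly convex in the fitted values, so all minimizers have the same residuals and the same functions $q_T$. The strict inequality then forces $\hat\alpha^T=0$ for every minimizer and every $T\notin J$.

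It remains to show that no true interaction is lost. Every minimizer is now a restricted minimizer, and so satisfies (8). Any trigonometric polynomial $g\in V$ can be written as $\mathcal Ka^g$ with $\|a^g\|<\infty$. By (8),

$$\|e\|_p^2=\langle e,f_\rho-g\rangle_p+\langle e,g\rangle_p-\langle e,\tilde f\rangle_p\le C\|f_\rho-g\|_2+C\lambda(\|a^g\|+1).$$

Hence $\|e\|_2\to0$ as $\lambda\to0$, uniformly over the designs considered. If $\hat\alpha^S=0$ for some $S\in J$, then $e$ and $f_\rho$ agree at all frequencies with support $S$. This is impossible for small $\lambda$. □

### 4.5. Proof of Theorem 2

Let $x_I$ be uniform, and write $r_\lambda(f)$ for the dual solution of (2) with $p=1$. Add one feature $z$ with conditional density $1+\psi(x_I)\cos z$, where $\psi$ is continuous and $\|\psi\|_\infty\le\frac12$. We claim that

$$\int r_\lambda(f_\rho)\,\psi>2^{\tau/2+1}\quad\Longrightarrow\quad\text{SSAM fails at }\lambda. \tag{9}$$

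Take a $k$-subset $T$ containing $z$, and put $H=K*\Pi_T(p^Tr_\lambda(f_\rho))$. Since $\Lambda\cos z=2^{\tau/2}\cos z$,

$$\frac12\int r_\lambda(f_\rho)\psi=\mathbb E[r_\lambda(f_\rho)\cos z]=2^{\tau/2}\int H\cos z.$$

The hypothesis of (9) therefore gives $\|H\|_\infty>1$.

Let $\upsilon\to0$ slowly in Lemma 5, whose proof does not use smoothness of $p^T$. Together with (3), it shows that $q_T\to\lambda H$ uniformly, in probability. The centers $x_{i,T}$ become dense. So, with probability tending to one, the restricted minimizers violate the optimality conditions of (1). This proves (9).

*Parts (1) and (2).* Let $J$ consist of $s$ disjoint sets. Put

$$u_S=\sum_{j\in S}x_j,\qquad\zeta_S=\operatorname{sign}\cos u_S,\qquad\psi=\frac12\sin\Big(s^{-1/2}\sum_{S\in J}\cos u_S\Big).$$

By independence and symmetry, $\Pi_V\psi=\sum_S\psi_S$, where

$$\psi_S=\frac{c_s}2\sin(s^{-1/2}\cos u_S),\qquad c_s=\Big(\int\cos(s^{-1/2}\cos u)\,du\Big)^{s-1}\ge\frac34.$$

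As $s\to\infty$, the function $2\sqrt s\,\Lambda\psi_S/c_s$ converges uniformly to $(1+k)^{\tau/2}\cos u_S$. The sum $\sum_S\int\zeta_S\Lambda\psi_S$ thus grows like $\sqrt s$, and we fix $s$ so that

$$\sum_S\int\zeta_S\,\Lambda\psi_S>2^{\tau/2+1}. \tag{10}$$

Suppose that $f=\sum_SK*v_S$, where each $v_S$ is a bounded function, nonzero almost everywhere, whose sign has mean zero. We show that

$$\lim_{\lambda\to0}\int r_\lambda(f)\psi=\sum_S\int\operatorname{sign}(v_S)\,\Lambda\psi_S. \tag{11}$$

The minimizers $a_\lambda$ of (2) are bounded, and $\mathcal Ka_\lambda\to f$. As the sets in $J$ are disjoint, any weak* limit has densities $v_S+\kappa_S$ with constants $\kappa_S$. Testing against $\operatorname{sign}(v_S)$ shows that $\|v_S+\kappa_S\|_1\ge\|v_S\|_1$. Thus $\liminf\|a_\lambda\|\ge\sum_S\|v_S\|_1$. On the other hand,

$$\sum_S\int\eta_S[r_\lambda(f)]\,v_S=\int r_\lambda(f)f=\lambda\|r_\lambda(f)\|_2^2+\|a_\lambda\|.$$

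The certificates are bounded by one, so they must converge in measure to $\operatorname{sign}(v_S)$. Since $\int r_\lambda(f)\psi=\sum_S\int\eta_S[r_\lambda(f)]\Lambda\psi_S$, this proves (11).

For $f=\sum_S\cos u_S$ we have $\operatorname{sign}(v_S)=\zeta_S$. Hence (9)–(11) prove part (1).

For part (2), take any trigonometric polynomial $f^0=\sum_SK*v^0_S$ in $V$. Let $\chi$ be the indicator of an arc of measure $\theta\le\frac12$, and choose $j(S)\in S$. For $L>\max_S\|v_S^0\|_\infty$ and an even integer $N$, set

$$v_S=v_S^0+L\,\zeta_S\,\big(1-\chi(Nx_{j(S)})/\theta\big).$$

As $N\to\infty$, the added term tends weakly to zero, so $\sum_SK*v_S\to f^0$ uniformly. The sign of $v_S$ is $\zeta_S(1-2\chi(Nx_{j(S)}))$. It has mean zero, because a half-period shift of $x_{j(S)}$ reverses it. It differs from $\zeta_S$ on a set of measure $\theta$. For small $\theta$, the limit in (11) therefore exceeds $2^{\tau/2+1}$.

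For each integer $j$, consider the set of continuous $f\in V$ that satisfy the hypothesis of (9) for some $\lambda<1/j$. We have just shown that it is dense. It is open because $r_\lambda$ is continuous. The intersection of these sets proves part (2).

*Part (3).* We may assume $\delta\le\frac12$. Take $\psi=\delta f_\rho/\|f_\rho\|_\infty$. If $f_\rho=\mathcal Ka$ with $\|a\|<\infty$, then the numbers $(1+|\omega|^2)^{\tau/2}\hat f_\rho(\omega)$ are bounded. This has probability zero. Indeed, since $\tau\ge\gamma$, they include infinitely many independent Gaussian variables with variances bounded below.

Trigonometric polynomials are dense in $V$, so $\mathcal Ka_\lambda\to f_\rho$. Weak* compactness then forces $\|a_\lambda\|\to\infty$. Consequently $\int r_\lambda(f_\rho)f_\rho\ge\|a_\lambda\|\to\infty$, and (9) applies for all small $\lambda$. □

## 5. Conclusion

For typical rough components, the plain $\ell_1$ penalty of SSAM identifies overlapping interactions of any fixed order from $O(\log n)$ samples, without an irrepresentable condition. In this regime recovery survives arbitrarily strong smooth dependence, while arbitrarily weak nonsmooth dependence can destroy it.

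The analysis covers periodic inputs, Matérn kernels with even $\tau$, and a fixed family of interactions with a common order and smoothness. It does not cover the Gaussian kernel used in the experiments of Liu et al. (2020). The threshold $\lambda_0$ depends on the target and on $M$, and we have not optimized the smoothness order $b$ or the admissible range of $\lambda$.
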